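# The Newton phase of the reverse maximum flow algorithm under uniformly random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse maximum flow problem under the weighted Chebyshev distance can be solved by a binary search followed by the discrete Newton method. In the experiments of Tayyebi, Mohammadi and Kazemi on binomial graphs, the Newton phase always stopped after two iterations, the least possible number. We show that this behaviour does not require a random graph. Fix any network with $n$ nodes, $m$ arcs, a source–sink path and no parallel arcs. Let the capacities, bounds and weights be independent and uniform on $(0,1)$, and let the prescribed flow value be uniform on its feasible, nontrivial range. In exact arithmetic, the Newton phase then takes $2+O(n/m)$ iterations in expectation. The order $n/m$ is best possible for $n\le m\le n^2/8$. Moreover, the probability of four or more iterations tends to zero as $m\to\infty$, uniformly over these networks.

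**Keywords and phrases:** Maximum flow problem, reverse problem, Chebyshev distance, Newton method, average-case analysis, vital arcs.

**Mathematics Subject Classification.** 90C35, 05C21, 68Q87.

## 1. Introduction

In a reverse optimization problem, the parameters of a given problem are changed at least cost until its optimal value reaches a prescribed level. For maximum flows, each capacity $u_a$ may be raised by at most $p_a$, and the network must then carry $v^0$ units. Under the weighted Chebyshev distance, new capacities $\hat{\mathbf u}$ cost $\max_a w_a(\hat u_a-u_a)$.

Tayyebi, Mohammadi and Kazemi [12] solve this problem in two phases. Phase I locates the optimal value between two consecutive numbers $w_ap_a$. Phase II solves a maximum ratio cut problem by the discrete Newton method, with one maximum flow computation per iteration. Radzik [10] proved that this method needs $O(m)$ iterations on such problems. In the experiments of [12], however, Phase II needed exactly two iterations on every instance. The authors record this observation and give an instance that needs four.

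The number of iterations depends on how often the minimum cut changes as the capacities grow. Parametric minimum cut problems can have superpolynomially many breakpoints [4] (see [9] for a survey). Random data reduce this number. Beier, Röglin and Vöcking [2] bound the expected number of Pareto optimal solutions of a bicriteria problem in $m$ binary variables by $O(m^2)$, when one objective has independent coefficients of bounded density. Brunsch et al. [3] obtain $O(mn)$ breakpoints for minimum cost flows with such random costs. Threshold arguments that vary one coefficient at a time [7, 8] give $O(m)$ changes of the minimum cut in our setting. This does not explain the experiments, because Phase I creates only about $m$ intervals.

### 1.1. Our contribution

We ask on which networks two iterations are typical. We keep the distribution of the data in [12], read as continuous, and let the network be arbitrary, subject to having a source–sink path and no parallel arcs. Let $N$ be the number of iterations of Phase II in exact arithmetic. We prove the following, with absolute constants.

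- $\mathbb E N=2+O(n/m)$, so $N=2$ with probability $1-O(n/m)$ (Theorem 5.4).
- $\mathbb P(N\ge4)=O(m^{-1/8}\ln^2m)$, however sparse the network is (Theorem 5.5).
- For $n\ge 8$ and $n\le m\le n^2/8$, some network has $\mathbb P(N\ge3)=\Omega(n/m)$ (Theorem 6.1).

Thus unbounded average degree is enough for two iterations, and no weaker condition on $n$ and $m$ is enough. The underlying fact is that the expected number of vital arcs, whose deletion lowers the maximum flow value, is $O(n)$. Consequently, the minimum cut changes only $O(n)$ times in expectation (Theorem 4.2). To our knowledge, these bounds are new.

Several tools come from earlier work. Lemma 2.3 adapts ideas of Baswana and Bhanja [1] on vital arcs and of Cheng and Hu [5] on least separating cuts. Lemma 3.4 is a Kac–Rice form of the threshold argument. Redrawing the data of one arc is the device behind Russo's formula [11].

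Section 2 collects deterministic facts about cuts, and Section 3 describes the random model. Section 4 counts vital arcs. Section 5 bounds the number of iterations, Section 6 gives the lower bound, and Section 7 concludes.

## 2. Preliminaries

Let $G(V,A)$ be a directed network with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. We assume that it has an $st$-path and no loops or parallel arcs. Isolated nodes may be deleted, so $n/2\le m\le n^2$. A *cut* is the set $(S,\bar S)$ of arcs leaving a set $S$ with $s\in S$ and $t\notin S$. Cuts with the same arcs are identified. For a vector $\mathbf c$ on $A$, we write $\mathbf c(C)=\sum_{a\in C}c_a$.

**Theorem 2.1** (Max-flow min-cut theorem [6]). *The maximum flow value equals the least capacity of a cut.*

Fix positive capacities $\mathbf c$ and an arc $a$. Put
$$\alpha_a=\min_{C\not\ni a}\mathbf c(C),\qquad \beta_a=\min_{C\ni a}\mathbf c(C\setminus\{a\}),\qquad \theta_a=\alpha_a-\beta_a,$$
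where an empty minimum is $+\infty$. These numbers do not depend on $c_a$, and the maximum flow value is $\min\{\alpha_a,\beta_a+c_a\}$. Hence $a$ is vital exactly when $\theta_a>0$, and it lies in every minimum cut when $c_a<\theta_a$.

The *slack* of a cut is its capacity minus the maximum flow value. The slack of an arc $a$ is the least slack of a cut containing it, namely $\max\{0,c_a-\theta_a\}$. Let $H$ be the set of vital arcs with slack at most $1/2$.

A set of arcs is *descending* if it has the form $F_\pi=\{(i,j)\in A:\pi(i)>\pi(j)\}$ for some $\pi:V\to\mathbb R$. Every cut is descending.

**Lemma 2.2.** *There are at most $(e(1+k/n))^{2n}$ descending sets with $k$ arcs.*

*Proof.* The sum $\sum_{(i,j)\in F}(\pi(i)-\pi(j))$ depends only on the in-degrees and out-degrees of $F$. It is maximized by $F_\pi$, and every maximizer contains $F_\pi$. Two descending sets with the same degrees therefore contain each other. Each of the two degree vectors can be chosen in at most $\binom{n+k}{n}\le(e(1+k/n))^n$ ways. □

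**Lemma 2.3.** *There is a descending set $F$, all of whose arcs have slack at most $1/2$, such that $|H\setminus F|\le n$.*

*Proof.* List the sets $S_1,S_2,\dots$ that define cuts of slack at most $1/2$, in nondecreasing order of slack. Put $\pi(i)=\sum_{k:\,i\in S_k}2^{-k}$ and $F=F_\pi$. Then $(i,j)\in F$ exactly when some listed set separates $i$ from $j$ and the first such set contains $i$. In particular, every arc of $F$ has slack at most $1/2$.

Take a basic maximum flow $\mathbf x$, so that the arcs with $0<x_a<c_a$ form a forest. Vital arcs carry positive flow, so fewer than $n$ of them are unsaturated.

Let $a=(i,j)\in H$ be saturated. Some listed set contains $i$ but not $j$, and has slack $\max\{0,c_a-\theta_a\}<c_a$. Any set containing $j$ but not $i$ has $a$ as a backward arc, so its slack is at least $x_a=c_a$. Hence the first separating set contains $i$, and $a\in F$. □

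## 3. Problem statement

For $z\in[0,1]$, define
$$c_a(z)=u_a+\min\{z/w_a,\,p_a\},$$
and let $v(z)$ be the maximum flow value under these capacities. We write $\theta_a(z)$, $H(z)$ and so on for the objects of Section 2. The optimal value $z^*$ of the reverse problem is the least $z$ with $v(z)\ge v^0$ [12]. We make two assumptions throughout.

**Assumption 3.1.** The numbers $u_a,p_a,w_a$, $a\in A$, called the *data*, are independent and uniform on $(0,1)$.

**Assumption 3.2.** Given the data, $v^0$ is uniform on $(v(0),v(1))$.

The experiments of [12] use the range $(0,n)$ for the data. This rescaling does not affect the number of iterations.

The function $v$ is nondecreasing, concave and piecewise linear. Primes on functions denote right derivatives. Put $R=v(1)-v(0)$. If $C_1$ is a minimum cut at $z=1$, then $v(0)\le\mathbf u(C_1)$, so
$$R\ge\mathbf p(C_1)>0.\tag{3.1}$$
Given the data, $z^*$ has the nonincreasing density $\rho(z)=v'(z)/R$.

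We call the numbers $w_ap_a$ *knots*. Their density and distribution function are
$$\ell(z)=\ln(1/z),\qquad \Lambda(z)=z(1+\ell(z)).$$
Let $z_1<\dots<z_m$ be the sorted knots, with $z_j=0$ for $j\le0$ and $z_j=1$ for $j>m$. The slope $b_a(z)=c_a'(z)$ equals $1/w_a$ before the knot of $a$ and $0$ afterwards. Thus
$$\mathbb E\,b_a(z)\le\int_z^1\frac{dw}{w}=\ell(z).\tag{3.2}$$

Almost surely, distinct cuts have distinct capacities at every $z_j$, and we assume this. A *switch* is a point $\zeta\in(0,1)$ at which the minimum cut is not unique. There are finitely many switches.

Phase I finds $k$ with $z_{k-1}<z^*\le z_k$ and sets $y_0=z_{k-1}$. An iteration of Phase II computes a minimum cut at $y_i$ and stops if $v(y_i)=v^0$. Otherwise, $y_{i+1}\le z^*$ is the point at which the capacity of that cut reaches $v^0$. The iterates are $y_0<\dots<y_{N-1}=z^*$, so $N\ge2$. Put
$$\delta=1-v'(z^*)/v'(y_0).$$

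**Lemma 3.3.**

(a) *The interval $(y_0,z^*)$ contains at least $N-2$ switches, and it contains none if $N=2$.*

(b) *If $N\ge4$, it contains a switch $\zeta$ with $z^*-\zeta\le\delta\,(z^*-y_0)$.*

*Proof.* For $i\le N-3$, the cut found at $y_i$ has capacity $v^0>v(y_{i+1})$ at $y_{i+1}$. Hence there is a switch in $[y_i,y_{i+1})$, and $y_0$ is not a switch. If $N=2$, one cut is the unique minimum at $y_0$ and is also minimum at $z^*$. By linearity it is the unique minimum in between. This proves (a).

For (b), take a switch in $[y_1,y_2)$. By concavity,
$$y_1-y_0=\frac{v(z^*)-v(y_0)}{v'(y_0)}\ge(1-\delta)(z^*-y_0),$$
and the claim follows. □

Put $g_a(z)=\theta_a(z)-\min\{z/w_a,p_a\}$. When $0<g_a(z)<1$, the *tied instance* is obtained by replacing $u_a$ with $g_a(z)$. In that instance $c_a(z)=\theta_a(z)$. A hat marks a quantity evaluated in it.

**Lemma 3.4.** *If $W(z)\ge0$ is a measurable function of $z$ and the data, then*
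$$\mathbb E\sum_{\zeta\text{ switch}}W(\zeta)\le\sum_{a\in A}\int_0^1\mathbb E\big[b_a(z)\,\mathbf 1\{0<g_a(z)<1\}\,\hat W(z)\big]\,dz .$$

*Proof.* Let $C$ and $C'$ be two minimum cuts at a switch $\zeta$. Their slopes differ, since otherwise they would also tie at a neighbouring point $z_j$. Say that $\sigma=\mathbf b(C)-\mathbf b(C')>0$. Then $\sum_{a\in C\setminus C'}b_a(\zeta)\ge\sigma$.

Let $a\in C\setminus C'$. At $\zeta$ we have $\alpha_a=\mathbf c(C')$ and $\beta_a+c_a=\mathbf c(C)$, so $g_a(\zeta)=u_a$. The functions $\alpha_a,\beta_a,g_a$ are piecewise linear and do not depend on $u_a$. Almost surely, therefore, $\zeta$ is not a corner of $\alpha_a$ or $\beta_a$. Since $\alpha_a\le\mathbf c(C')$ and $\beta_a+c_a\le\mathbf c(C)$ everywhere, both equalities persist near $\zeta$. Thus $g_a'(\zeta)=-\sigma$, and
$$\sum_\zeta W(\zeta)\le\sum_a\ \sum_{z:\ g_a(z)=u_a,\ g_a'(z)\ne0}W(z)\frac{b_a(z)}{|g_a'(z)|}.$$
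In the term for $a$, integrate over $u_a$ first, substituting $u_a=g_a(z)$ on each linear piece of $g_a$. □

Since $g_a>0$ implies $\theta_a>0$, and $\theta_a$ is independent of $b_a$, Lemma 3.4 and (3.2) give
$$\mathbb E\,|\{\text{switches in }(0,x)\}|\le\int_0^x\ell(z)\,\mathbb E\,|\{a:\theta_a(z)>0\}|\,dz.\tag{3.3}$$

## 4. Vital arcs and switches under random data

All constants hidden in $O(\cdot)$ are absolute. In proving upper bounds we may assume that $m$, and hence $n$, is large, because $N$ and the number of switches are bounded in terms of $m$. Put
$$h=\frac{\ln^2m}{m},\qquad \Delta_j=\Lambda(z_j)-\Lambda(z_{j-1}),\qquad r_a=u_a+p_a.$$
Let $\kappa$ be the largest number of arcs in a cut that is minimum for some $z$.

**Lemma 4.1.** *There is an absolute constant $K$ such that the following hold with probability $1-O(m^{-10})$.*

(T1) *Every descending set $F$ satisfies $|F|\le Kn+8\,|\{a\in F:u_a>3/4\}|$.*

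(T2) *$\kappa=O(n)$ and $\kappa\ln m=O(n\sqrt{R+1})$.*

(T3) *$\Delta_j\le h$ for all $j$.*

*Proof.* By Chernoff's bound, a fixed set of $k$ arcs has fewer than $k/8$ arcs with $u_a>3/4$ with probability at most $e^{-k/32}$. By Lemma 2.2, (T1) fails with probability at most
$$\sum_{k\ge Kn}(e(1+k/n))^{2n}e^{-k/32},$$
which is $O(e^{-n})$ for large $K$.

A cut $C$ that is minimum for some $z$ has $\mathbf u(C)\le v(1)\le2n$, since fewer than $n$ arcs leave $s$. So (T1) gives $\kappa=O(n)$.

Next condition on the sums $r_a$, which determine $v(1)$ and $C_1$. The $p_a$ are then independent with means $r_a/2$. By (3.1) and Chernoff's bound, $R<v(1)/4$ has conditional probability at most $e^{-v(1)/16}$. Thus, except with probability $e^{-\sqrt n/16}$, either $R\ge\sqrt n/4$ or $v(1)\le\sqrt n$. In the first case (T2) follows from $\kappa=O(n)$.

For the second case, put $k=\lceil8n/\ln n\rceil$. A fixed cut with at least $k$ arcs has $\mathbf u(C)\le\sqrt n$ with probability at most
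$$n^{k/2}/k!\le(e\sqrt n/k)^k\le n^{-k/4}\le e^{-2n}.$$
There are at most $2^n$ cuts. Except with probability $e^{-n}$, therefore, $v(1)\le\sqrt n$ implies $\kappa<k$, and (T2) follows again.

Finally, $\Delta_1,\dots,\Delta_{m+1}$ are the spacings of $m$ uniform points in $[0,1]$. Hence (T3) fails with probability at most $(m+1)e^{-mh}$. As $m\le n^2$, all these probabilities are $O(m^{-10})$. □

We call the data *typical* if (T1)–(T3) hold. Let $X(z)=|\{a:\theta_a(z)\ge1/4\}|$. An arc with slack at most $1/2$ and $u_a>3/4$ has $\theta_a\ge1/4$. So Lemma 2.3 and (T1) show that, for typical data,
$$|H(z)|\le(K+1)n+8X(z)\qquad\text{for all }z.\tag{4.1}$$

We will use two events, each of probability $1/32$ and each independent of $\theta_a(z)$:
$$\mathcal E_a=\{r_a<1/4\},\qquad \mathcal F_a=\{u_a>1/4,\ r_a<1/2\}.$$
If $\theta_a(z)\ge1/4$ and $\mathcal E_a$ holds, then $a$ lies in every minimum cut at $z$. There are at most $\kappa$ such arcs. If $0<\theta_a(z)<1/4$ and $\mathcal F_a$ holds, then $a\in H(z)$.

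**Theorem 4.2.** *Under Assumption 3.1, the expected number of vital arcs is $O(n)$ for each $z\in[0,1]$. The expected number of switches is also $O(n)$.*

*Proof.* The remarks above give $\mathbb EX(z)\le32\,\mathbb E\kappa=O(n)$ and
$$\mathbb E\,|\{a:0<\theta_a(z)<1/4\}|\le32\,\mathbb E|H(z)|.$$
The right side is $O(n)$ by (4.1). In both estimates atypical data contribute only $O(m^{-9})$. The second claim follows from (3.3), since $\int_0^1\ell=1$. □

## 5. The number of iterations of Phase II

Theorem 4.2 suggests that only an $O(n/m)$ fraction of the intervals between knots contain a switch. However, $z^*$ does not choose its interval uniformly, and its density $\rho$ depends on the same data as the switches. We therefore need a weighted count.

For $z\in[z_{j-1},z_j)$, put $L_i(z)=z_{j+i-1}-z_{j-i}$. Thus $L_1(z)$ is the length of the interval containing $z$. If two instances differ in the data of one arc, then $L_i(z)$ in either is at most $L_{i+1}(z)$ in the other. Our aim is to bound
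$$\Gamma=\mathbb E\sum_{\text{switches }\zeta\ge m^{-3}}\rho(\zeta)L_1(\zeta).$$
We first control the lengths for all nonincreasing weights at once.

**Lemma 5.1.** *There is a random variable $D\ge0$ with $\mathbb ED=O(1/m)$ such that, for typical data and every nonincreasing $\psi\ge0$,*
$$\int_{m^{-3}}^1\psi(z)\,\ell(z)L_3(z)\,dz\le D\int_0^1\psi(z)\,dz.$$

*Proof.* For $z\in[z_{j-1},z_j)$, let $f(z)=\Delta_{j-2}+\dots+\Delta_{j+2}$. We claim that $\ell(z)L_3(z)=O(f(z))$ for typical data and $z\ge m^{-3}$.

Since $\ell$ decreases, $\ell(z)(z-z_{j-3})\le f(z)$. Put $x=z_{j+2}-z$. Since $\ell$ is convex, $x\,\ell(z+x/2)\le f(z)$. The inequality $\ell(y)\ge1-y$ and (T3) give $x^2/2\le3h$, so $x\le m^{-1/3}\le z^{1/9}$. Hence
$$z+x/2\le\min\{2z^{1/9},(1+z)/2\}.$$
The ratio of $\ell(z)$ to the value of $\ell$ at this minimum is continuous on $(0,1)$, with limits $9$ and $2$ at the ends. It is therefore bounded, which proves the claim.

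The level sets of $\psi$ are intervals starting at $0$. So it suffices to show that $\sup_x\frac1x\int_0^xf$ has expectation $O(1/m)$.

For $x>1/2$, the average is at most $2\int_0^1f$. Also $\mathbb Ef(z)\le6/m$, because the expected distance from a fixed point to the third uniform point on either side is at most $3/(m+1)$.

For $x\le1/2$, we have $\Lambda(x)\le3x\ell(x)$, and so
$$\frac1x\int_0^xf\,dz\le\frac3{\Lambda(x)}\int_0^xf\,d\Lambda\le3\max_kM_k,\qquad M_k=\frac{\sum_{j\le k}\Delta_j(\Delta_{j-2}+\dots+\Delta_{j+2})}{\Lambda(z_k)}.$$
Put $Q_k=\sum_{j\le k}\Delta_j^2$. Then $M_k\Lambda(z_k)\le5Q_{k+2}$, $M_k\le5\sqrt{Q_{k+2}}$ and $\Delta_{k+1}+\Delta_{k+2}\le2\sqrt{Q_{k+2}}$. Together these give $M_k\le15\,Q_{k+2}/\Lambda(z_{k+2})$. Since $Q_k\le\Lambda(z_k)^2$,
$$\max_{k\le m+1}\frac{Q_k}{\Lambda(z_k)}\le2m\max_{k\le m+1}\frac{Q_k}k+\sum_{k=1}^{m+1}\frac k{2m}\,\mathbf 1\Big\{\Lambda(z_k)<\frac k{2m}\Big\}.$$
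By Chernoff's bound, the $k$th indicator has mean at most $e^{-k/6}$. The spacings are exchangeable, so $Q_k/k$ is a reverse martingale. Doob's inequality gives
$$\mathbb E\max_k Q_k/k\le2(\mathbb E\Delta_1^4)^{1/2}=O(m^{-2}).$$
This completes the proof. □

We now introduce two majorants of $\rho$. With $d(z)=v(z)-v(0)$ and $\tilde d(z)=v(z)-v(z/2)$, put
$$\phi(z)=\frac{v'(z)}{\sqrt{d(z)R}},\qquad \eta(z)=\frac{\tilde d(z)+1}{z\sqrt{(d(z)+1)(R+1)}}.$$

**Lemma 5.2.**

(a) *The function $\phi$ is nonincreasing and $\int_0^1\phi=2$.*

(b) *$\rho(z)\le\phi(z)\le2\eta(z)\le2/z$.*

(c) *$\eta(z)\le\phi(z/2)+1/(z\sqrt{R+1})$.*

(d) *Changing the data of one arc changes $\eta(z)$ by a factor of at most $25$.*

*Proof.* Part (a) holds because $\phi$ is the derivative of the concave function $2\sqrt{d/R}$. Concavity of $v$ gives
$$\tfrac z2\,v'(z)\le\tilde d(z)\le\tfrac z2\,v'(z/2).$$
Part (b) follows from the left inequality and $\tilde d\le d\le R$, using $x/y\le(x+1)/(y+1)$ for $x\le y$. Part (c) follows from the right inequality and $d(z/2)\le d(z)$.

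For (d), note that all capacities lie in $(0,2)$. Each of $\tilde d,d,R$ therefore changes by at most $4$, and each of $\tilde d+1,d+1,R+1$ by a factor of at most $5$. □

**Proposition 5.3.** $\Gamma=O(n/m)$.

*Proof.* Apply Lemma 3.4. For fixed $z\in[m^{-3},1)$ and a fixed arc $a$, we must estimate
$$T_a=\mathbb E\big[b_a\,\mathbf 1\{0<g_a<1\}\,\hat\rho\,\hat L_1\big],$$
where the argument $z$ is omitted. Condition on the data of the other arcs. We compare the tied instance with one in which $a$ receives fresh, independent data. In the two cases below, $v,R,d,\phi,\eta,L_2,H$ and $\mathcal F_a$ refer to this fresh instance. Always $\hat L_1\le L_2$, and only $\theta_a>0$ contributes.

**Case I** ($\theta_a\ge1/4$). Lemma 5.2 gives $\hat\rho\le2\hat\eta\le50\eta$. Use (3.2) and average over the fresh data. The conditional value of $T_a$ is at most $50\,\ell$ times the conditional mean of $\eta L_2$.

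**Case II** ($0<\theta_a<1/4$). Take fresh data in $\mathcal F_a$. Then $a\in H$ and $v=\alpha_a$ near $z$. In the tied instance, $\hat v\le\alpha_a$ with equality at $z$, so $\hat v'(z)\le v'(z)$. Also $\hat v(0)\le v(0)$, because the tied value $g_a$ is less than $1/4$.

We may assume $b_a>0$. Let $q=p_a-z/w_a\in(0,1)$ be the growth of $a$ that remains after $z$ in the tied instance. Then
$$\hat v(1)=\min\{\alpha_a(1),\ \beta_a(1)+\theta_a(z)+q\}\ge\min\{v(1),\ v(z)+q\}.$$
Moreover $\hat v(1)\ge v(1)-1/2$, since the fresh capacity of $a$ is below $1/2$. Consequently,
$$\hat R\ge\max\{R-1/2,\ \min\{R,d+q\}\}.$$

Integrate the reciprocal of this lower bound over $q\in(0,1)$. If $R\ge1$, the result is at most $2/R$. If $R<1$, it is at most
$$\frac1R+\ln\frac Rd\le\frac{1+\ln(R/d)}R.$$
In both cases it is at most $2/\sqrt{dR}$. Integrating $b_a=1/w_a$ over $w_a\in(z,1)$ then bounds the conditional value of $T_a$ by $2\ell\phi L_2$.

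This holds for all fresh data in $\mathcal F_a$. So the conditional value is at most $64\,\ell$ times the conditional mean of $\phi L_2\mathbf 1\{a\in H\}$.

Summing both cases over $a$ yields
$$\Gamma\le64\int_{m^{-3}}^1\ell\ \mathbb E\big[L_2\,(\eta X+\phi|H|)\big]\,dz.\tag{5.1}$$
For typical data, (4.1) and Lemma 5.2(b) give $\phi|H|\le(K+1)n\phi+16\eta X$.

To remove $X$, compare once more with fresh data for $a$, this time in $\mathcal E_a$. By Lemma 5.2(d),
$$\mathbb E\big[L_2\,\eta\,\mathbf 1\{\theta_a\ge1/4\}\big]\le25\cdot32\ \mathbb E\big[L_3\,\eta\,\mathbf 1\{\theta_a\ge1/4\}\,\mathbf 1_{\mathcal E_a}\big].$$
Summing over $a$ gives $\mathbb E[L_2\eta X]\le800\,\mathbb E[L_3\eta\kappa]$.

In all these integrals, the integrand is $O(m\,\ell(z)/z)$ for any data. Atypical data therefore contribute $O(m^{-8})$, and (5.1) becomes
$$\Gamma=O\Big(\mathbb E\Big[\mathbf 1_{\rm typical}\int_{m^{-3}}^1\ell L_3\,(n\phi+\kappa\eta)\,dz\Big]+m^{-8}\Big).$$

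By Lemma 5.2(c), on the range of integration $n\phi+\kappa\eta$ is at most
$$\psi(z)=n\phi(z)+\kappa\phi(z/2)+\frac{\kappa}{\max\{z,m^{-3}\}\sqrt{R+1}}.$$
This function is nonincreasing. By (T2),
$$\int_0^1\psi\le2n+4\kappa+\frac{\kappa(1+3\ln m)}{\sqrt{R+1}}=O(n).$$
Lemma 5.1 now gives $\Gamma=O(n/m)$. □

**Theorem 5.4.** *For every network with an $st$-path and no parallel arcs, Assumptions 3.1 and 3.2 imply*
$$\mathbb P(N\ge3)\le\mathbb EN-2=O(n/m).$$

*Proof.* By Lemma 3.3(a), it suffices to bound the expected number of switches in $(y_0,z^*)$. By (3.3), the expected number of switches below $m^{-3}$ is at most $m\Lambda(m^{-3})=O(1/m)$.

Any other switch $\zeta$ is counted only if $z^*$ lies between $\zeta$ and the next knot. Given the data, this has probability at most $\rho(\zeta)L_1(\zeta)$, because $\rho$ is nonincreasing. These switches therefore contribute at most $\Gamma$. □

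On sparse networks this bound does not tend to zero. We show next that a fourth iteration is nevertheless rare.

**Theorem 5.5.** *Under the hypotheses of Theorem 5.4,*
$$\mathbb P(N\ge4)=O(m^{-1/8}\ln^2m).$$

*Proof.* Let $\varepsilon>0$. If $N\ge4$, Lemma 3.3(b) shows that either $\delta>\varepsilon$ or $0<z^*-\zeta\le\varepsilon L_1(\zeta)$ for some switch $\zeta$. Arguing as in the last proof,
$$\mathbb P(N\ge4)\le\mathbb E\delta/\varepsilon+\varepsilon\Gamma+O(1/m).$$
We have $\Gamma=O(1)$. Taking $\varepsilon=m^{-1/8}\ln^2m$, it remains to prove
$$\mathbb E\delta=O(m^{-1/4}\ln^4m).\tag{5.2}$$

For typical data, (T3) gives $z^*-y_0\le2h$ if $z^*\le1/2$. In general it gives $z^*-y_0\le h_1$, where $h_1=\sqrt{2h}\le1/4$. If $z^*=z$ and $y_0\ge z-x>0$, then
$$\rho(z)\,\delta\le\rho(z)\Big(1-\frac{\rho(z)}{\rho(z-x)}\Big)\le\rho(z-x)-\rho(z).$$
Use $\delta\le1$ on $(0,2h]$, this inequality with $x=2h$ on $(2h,1/2]$, and the same inequality with $x=h_1$ on $(1/2,1)$. The integrals telescope, and $\rho(z)\le1/z$. So for typical data,
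$$\mathbb E[\delta\mid\text{data}]\le2\,d(2h)/R+4h_1.\tag{5.3}$$

Let $C_0$ be the minimum cut at $0$. Then $d(2h)\le\sum_{a\in C_0}\min\{2h/w_a,1\}$. Each term has mean $\lambda=\Lambda(2h)=O(m^{-1}\ln^3m)$, and $\mathbf w$ is independent of $(C_0,R)$. Hence
$$\mathbb E[d(2h)/R]\le\mathbb E\min\{1,\lambda|C_0|/R\}.$$

Except with probability $e^{-m^{1/4}/3}$, at most $2m^{1/4}$ arcs have $u_a\le m^{-3/4}$. In that case $|C_0|\le2m^{1/4}+m^{3/4}v(1)$, so $|C_0|/R\le YZ$, where
$$Y=v(1)/R,\qquad Z=m^{3/4}+2m^{1/4}/v(1).$$
Since $v(1)\ge\min_ar_a$ and $\mathbb P(\min_ar_a<x)\le mx^2/2$, we get $\mathbb E[1/v(1)]=O(\sqrt m)$. Thus $\mathbb EZ=O(m^{3/4})$.

Condition on the sums $r_a$, which determine $Z$. Each $p_a$ is then uniform on a subinterval of $[0,r_a]$ centred at $r_a/2$. For $x\ge4$, the event $p_a<2r_a/x$ therefore has probability at most $2/x$. If $Y>x$, then by (3.1) the arcs of $C_1$ with $p_a<2r_a/x$ account for more than half of $\mathbf r(C_1)=v(1)$. Markov's inequality gives $\mathbb P(Y>x\mid\mathbf r)\le4/x$. As $Z\ge1$,
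$$\mathbb E\min\{1,\lambda YZ\}\le\lambda\,\mathbb E\big[Z\min\{Y,1/\lambda\}\big]=O(\lambda\,m^{3/4}\ln m).$$
Together with (5.3), this proves (5.2). □

## 6. Sharpness and the experimental observation

**Theorem 6.1.** *Let $n\ge8$ and $n\le m\le n^2/8$. There is an acyclic network with $n$ nodes, $m$ arcs and no parallel arcs for which Assumptions 3.1 and 3.2 give $\mathbb P(N\ge3)=\Omega(n/m)$.*

*Proof.* Join $s$ to $t$ by $k=\lfloor n/4\rfloor$ internally disjoint paths of two arcs each. Place the other $m-2k$ arcs acyclically on the remaining nodes, leaving no node isolated. This is possible because $n/2\le m-2k\le n^2/8-n/4$ and at least $n/2$ nodes remain. These arcs affect only the knots. The value $v(z)$ is the sum over the paths of the smaller capacity, and $R\le k$.

Fix $z\in[1/8,1/4]$ and put $x=1/(16m)$. For path $i$, with arcs $a$ and $a'$, let $\mathcal B_i$ be the event that

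- $p_a,p_{a'}>1/2$, $w_a\in(1/2,2/3)$ and $w_{a'}\in(5/6,1)$;
- $c_a$ and $c_{a'}$ are equal at some point of $(z-x,z)$.

Under the first condition both knots exceed $1/4$, and $\sigma=1/w_a-1/w_{a'}$ lies in $(0.3,1)$. The second condition then reads $u_{a'}-u_a\in(\sigma(z-x),\sigma z)$. On this interval the density of $u_{a'}-u_a$ lies between $3/4$ and $1$. Hence $\gamma x\le\mathbb P(\mathcal B_i)\le x$ for an absolute constant $\gamma>0$.

Let $\mathcal A_j$ be the event that both knots of path $j$ exceed $1/4$ and $\mathcal B_j$ fails. Then $\mathbb P(\mathcal A_j)\ge(1-\Lambda(1/4))^2-x\ge1/8$, and $v'(z)\ge\sum_j\mathbf 1_{\mathcal A_j}$.

Let $\mathcal Q_i$ be the event that $\mathcal B_i$ occurs, no other $\mathcal B_j$ occurs, and no knot lies in $[z-x,z]$. The events $\mathcal Q_i$ are disjoint. A given knot lies in $[z-x,z]$ with probability at most $3x$. By independence, for $i\ne j$,
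$$\mathbb P(\mathcal Q_i\cap\mathcal A_j)\ge\gamma x\cdot\tfrac18\cdot(1-kx-3mx)\ge\gamma x/16.$$

If $\mathcal Q_i$ holds and $z^*=z$, then $(y_0,z^*)$ contains a switch, so $N\ge3$ by Lemma 3.3(a). Since $\rho\ge v'/k$,
$$\mathbb P(N\ge3)\ge\frac1k\int_{1/8}^{1/4}\sum_{i\ne j}\mathbb P(\mathcal Q_i\cap\mathcal A_j)\,dz=\Omega((k-1)x)=\Omega(n/m).\qquad\square$$

We return to the experiments of [12], which use binomial graphs with edge probability $p$. Condition on any such graph that has an $st$-path and at least $pn^2/4$ arcs. By Theorem 5.4, Phase II takes exactly two iterations with probability $1-O(1/(pn))$, which agrees with the reported tables. Our constants are large, so this is an asymptotic explanation and not a numerical prediction at the tested sizes.

Phase I uses at most $\lceil\log_2m\rceil+2$ maximum flow computations. Under Assumptions 3.1 and 3.2, the whole algorithm therefore uses at most $\log_2m+O(1)$ of them in expectation, on every network considered here.

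## 7. Conclusion

We analysed the Newton phase of the algorithm of [12] for uniformly random data and a uniformly random prescribed value, on arbitrary networks without parallel arcs. Its expected number of iterations is $2+O(n/m)$, and the order of the error term cannot be improved. Three iterations occur with constant probability on some sparse networks. Four or more occur with vanishing probability on all large networks.

We do not claim that the exponent $1/8$ in Theorem 5.5 is optimal. It would also be interesting to know whether the expected number of iterations stays bounded when the weights and the prescribed value are chosen by an adversary.
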